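\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On Stability and Distortion of Invariant Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anselmi, Rosasco and Poggio showed that pooled responses to all templates determine the orbit of a point under a compact group. We prove that, for every compact group with an orbit space of dimension $c$, $2c$ generic templates determine the orbits, and also their distances up to a constant factor. In general $2c$ cannot be lowered. A second layer brings the factor down to $O(c^{3/2}\log 2c)$, whatever the group. This bound holds for all nonnegatively curved Alexandrov spaces of dimension $c$.
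\end{abstract}

\section{Introduction}

This paper studies how well an invariant data representation can preserve distances between orbits. Our point of departure is the main result of Anselmi, Rosasco and Poggio \cite[Theorem 5]{ARP}. For a compact Abelian group acting on $\R^d$, they represent a point $x$ by the distribution functions of $g\mapsto\scal{x}{gt}$, one for each unit template $t$, and prove that this representation identifies the orbit of $x$. With finitely many templates they obtain an additive approximation on a finite data set \cite[Theorem 6]{ARP}, and they pose the construction of distance preserving embeddings as an open problem.

Later work has followed two lines. The first concerns max pooling, studied under the name of max filtering in \cite{CIMP}. For any compact group, $2d$ generic templates separate orbits \cite{MQ}; see also \cite{DG}. For finite groups separation implies a bi-Lipschitz bound \cite{BT}. Qaddura \cite{Q} proved that enough generic templates give such a bound when all nonzero orbits have the same dimension, and asked whether this holds for all compact groups \cite[Problem 32(a)]{Q}.

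The second line allows arbitrary embeddings and seeks the least distortion. Eriksson-Bique \cite{EB} obtained $\exp(O(n^4\log n))$ for flat orbifolds of dimension $n$, which include quotients by finite groups, and suggested that the truth is polynomial. Polynomial bounds are known for flat tori \cite{HR,ART}. Zolotov \cite{Z} proved a bound depending only on the dimension, with no explicit rate, for all nonnegatively curved Alexandrov spaces, and hence for all compact groups. An account of both lines is given in \cite{BDMQV}.

Our first main result (Theorem~\ref{thm:max}) is that $2c$ generic templates give a bi-Lipschitz representation for every compact group, where $c\le d$ is the dimension of the orbit space. This answers Qaddura's question with the optimal general count, and it strengthens both theorems of \cite{ARP} (Theorem~\ref{thm:cdf}). Our second main result (Theorem~\ref{thm:alex}) embeds every $n$-dimensional nonnegatively curved Alexandrov space with distortion $O(n^{3/2}\log 2n)$. It confirms the polynomial growth suggested in \cite{EB}, in the generality of \cite{Z}.

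Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:one} treats one layer of pooling and Section~\ref{sec:two} adds a second layer. Section~\ref{sec:end} lists what remains open, and the Appendix shows that the results of Section~\ref{sec:one} are sharp in three respects.

\section{Invariant, Selective and Stable Representations}\label{sec:def}

Let $\G\subset O(d)$ be a compact group, not necessarily Abelian. Set
$$
D(x,y)=\min_{g\in\G}\nor{x-gy},\qquad c=d-\max_x\dim \G x .
$$
Then $D$ is a metric on the orbit space $\R^d/\G$, whose dimension is $c$. A map on $\R^d$ is \emph{invariant} if it is constant on orbits, and \emph{selective} if it takes different values on different orbits. The next property implies both.

\begin{definition}[Stable Representation]
A map $\Phi$ into a Hilbert space is stable if there are $0<\alpha\le\alpha'<\infty$ with
$$
\alpha D(x,y)\le\nor{\Phi(x)-\Phi(y)}\le\alpha' D(x,y)\qquad\text{for all }x,y .
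$$
Its distortion is the least possible value of $\alpha'/\alpha$.
\end{definition}

Let $\rho_x^t$ be the law of $\scal{x}{gt}$ when $g$ follows the normalized Haar measure. The CDF representation of \cite{ARP} records these laws. We compare them in the Wasserstein distance $W_p$, which is the $L^p(0,1)$ distance between quantile functions. The right endpoint of the support of $\rho^t_x$ is
$$
h(x,t)=\max_{g\in\G}\scal{gx}{t}.
$$
Choosing $y$ in its orbit so that $\nor{x-y}=D(x,y)$, and using the same $g$ for both points, gives
\begin{equation}\label{eq:upper}
|h(x,t)-h(y,t)|\le W_\infty(\rho_x^t,\rho_y^t)\le\nor t\,D(x,y).
\end{equation}

\begin{definition}[Max Pooling Representation]
For $T=(t_1,\dots,t_k)\in(\R^d)^k$, let $\Phi_T(x)=(h(x,t_1),\dots,h(x,t_k))$.
\end{definition}

A property holds for \emph{generic} $T$ if it holds outside the zero set of a nonzero polynomial. The letter $C$ denotes absolute constants, which may change from line to line.

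\section{Compact Group Stable Representations}\label{sec:one}

A compact linear group is a real algebraic set, so $h$ and $D$ are semialgebraic. We use the following standard facts \cite{vdD}. Sets defined from semialgebraic ones by quantifiers are semialgebraic, and one can choose a point semialgebraically from each member of a semialgebraic family of nonempty sets. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. A semialgebraic map on an open set is $C^1$ off a closed null set. Finally, the members of a semialgebraic family of functions on an interval are piecewise monotone, with a uniform bound on the number of pieces.

\subsection{Stability via Max Pooling}

Selectivity is usually proved by counting the dimension of the set of exact collisions \cite{CIMP,DG,MQ}. For stability we must also exclude approximate collisions. We do so by differentiating them with respect to the templates.

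\begin{theorem}\label{thm:max}
For every compact $\G\subset O(d)$ and every $k\ge2c$, the representation $\Phi_T$ is stable for generic $T\in(\R^d)^k$.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:upper}. Let $x_0$ have an orbit of maximal dimension, and let $\Sigma$ be the linear subspace normal to this orbit at $x_0$. It has dimension $c$. It meets every orbit, since it contains any maximizer of $\scal{\cdot}{x_0}$ on that orbit. Put
$$
P=\{(x,y)\in\Sigma\times\Sigma : D(x,y)=1\}.
$$
This set meets each ray from the origin at most once, so it has empty interior in $\Sigma\times\Sigma$. By invariance and positive homogeneity, $\Phi_T$ fails to be stable exactly when $\inf_P\nor{\Phi_T(x)-\Phi_T(y)}=0$. The set of such $T$ is semialgebraic, and it suffices to show that it contains no open cube.

Suppose it contains an open cube $U$. Choose $(x,y)\in P$ as a semialgebraic function of $(\eps,T)\in(0,1)\times U$, in such a way that
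$$
u^\eps(T)=\Phi_T(x(\eps,T))-\Phi_T(y(\eps,T))\quad\text{satisfies}\quad\nor{u^\eps(T)}<\eps .
$$
Fix $\eps$ and drop it from the notation. Near almost every $T$, the maps $x$, $y$, $a_i(T)=h(x(T),t_i)$ and $a_i'(T)=h(y(T),t_i)$ are $C^1$. At such a $T$ the differential $(dx,dy)$ has rank at most $2c-1$, since otherwise $P$ would have an interior point.

Pick $g_i,g_i'\in\G$ attaining the maxima $a_i(T)$, $a_i'(T)$. The function $T'\mapsto a_i(T')-\scal{g_ix(T')}{t_i'}$ is nonnegative and vanishes at $T$, so its differential vanishes there. Thus, for every direction $\dot T$,
$$
da_i(\dot T)=\scal{g_i\,dx(\dot T)}{t_i}+\scal{g_ix}{\dot t_i},
$$
and similarly for $a_i'$. The vectors $w_i=g_ix-g_i'y$ satisfy $\nor{w_i}\ge D(x,y)=1$. The directions $\dot T=(\lambda_1w_1,\dots,\lambda_kw_k)$ form a space of dimension $k\ge2c$, so a nonzero one lies in the kernel of $(dx,dy)$. For it, $du_i(\dot T)=\lambda_i\nor{w_i}^2$, whence $\nor{du(\dot T)}\ge\nor{\dot T}$. It follows that
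\begin{equation}\label{eq:grad}
\sum_{i=1}^k\sum_{j=1}^{kd}|\partial_ju_i^\eps|\ge1\qquad\text{almost everywhere in }U .
\end{equation}

On the other hand, along each segment of $U$ parallel to an axis, $u_i^\eps$ has at most $J$ monotone pieces, with $J$ independent of $\eps$ and of the segment. The integral of $|\partial_ju_i^\eps|$ along a segment in direction $j$ is therefore at most $2J\eps$. Integrating \eqref{eq:grad} shows that the side of $U$ is at most $2k^2dJ\eps$. This fails for small $\eps$.
\end{proof}

\subsection{Stability of the CDF Representation}

We can now replace the continuum of templates in \cite{ARP} by a finite sample, and the additive error on a finite data set by a multiplicative bound on all of $\R^d$.

\begin{theorem}\label{thm:cdf}
Let $t_1,\dots,t_k$, with $k\ge2c$, be independent and uniform on the unit sphere. Almost surely there is $\alpha>0$ such that
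$$
\alpha D(x,y)\le\frac1k\sum_{i=1}^kW_\infty(\rho_x^{t_i},\rho_y^{t_i})\le D(x,y)\qquad\text{for all }x,y\in\R^d .
$$
\end{theorem}

\begin{proof}
Stability of $\Phi_T$ is unaffected when each template is multiplied by its own positive number. By Theorem~\ref{thm:max} it therefore holds for almost every tuple of unit templates. Now apply \eqref{eq:upper}.
\end{proof}

\begin{remark}[Sharpness]
The Appendix shows that $2c-1$ generic templates need not even make $\Phi_T$ selective, that a selective $\Phi_T$ need not be stable, and that $W_\infty$ cannot be replaced by any $W_p$ with $p<\infty$.
\end{remark}

For finite groups $W_2$ does suffice, with an explicit constant. The proof uses the Fourier form of the Gaussian kernel distance, as in \cite{S}.

\begin{theorem}\label{thm:finite}
If $|\G|=m$ and $t$ is a standard Gaussian vector, then
$$
\frac{D(x,y)^2}{2m\log2m}\le\mathbb E\,W_2(\rho_x^t,\rho_y^t)^2\le D(x,y)^2 .
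$$
\end{theorem}

\begin{proof}
The coupling used for \eqref{eq:upper} gives the upper bound. For the lower bound assume $D(x,y)>0$, and set $\sigma^2=D(x,y)^2/(2\log2m)$. The function $a\mapsto e^{ia/\sigma}$ is $1/\sigma$-Lipschitz, so
$$
\frac{\mathbb E\,W_2(\rho_x^t,\rho_y^t)^2}{\sigma^2}\ge
\mathbb E\Big|\frac1m\sum_g\big(e^{i\scal{gx}t/\sigma}-e^{i\scal{gy}t/\sigma}\big)\Big|^2
\ge\frac2m-2e^{-D(x,y)^2/2\sigma^2}=\frac1m .
$$
In the second step we expanded the square, used $\mathbb Ee^{i\scal vt}=e^{-\nor v^2/2}$, and kept only the diagonal among the positive terms.
\end{proof}

Hence the quantile functions embed $\R^d/\G$ in a Hilbert space with distortion at most $\sqrt{2m\log2m}$. The best general bound recorded in \cite{BDMQV} is $O(m^{5/2}\sqrt{\log m})$. Related comparisons for general measures are studied in \cite{NS}.

\section{Hierarchical Representations with Polynomial Distortion}\label{sec:two}

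The distortion of $\Phi_T$ cannot be bounded in terms of $c$. For the rotations of the plane of order $m\ge3$, every unit vector $x$ has $\cos(\pi/m)\nor t\le h(x,t)\le\nor t$. Comparing the pairs $(1,e^{i\pi/m})$ and $(1,0)$ shows that every $\Phi_T$ has distortion at least $m/\pi$. We now show that a second layer removes this dependence on the group.

The orbit space $\R^d/\G$ is a complete Alexandrov space of nonnegative curvature and dimension $c$ \cite[Chapter 10]{BBI}. The construction uses nothing else.

\begin{theorem}\label{thm:alex}
Every complete Alexandrov space $(X,D)$ of nonnegative curvature and dimension $n\ge1$ admits a map $\Psi:X\to\R^N$, with $N\le(2n)^{Cn}$, of distortion at most $Cn^{3/2}\log2n$.

In particular, for every compact $\G\subset O(d)$, every $k\ge2c$ and generic $T$, there is a Lipschitz map $\Lambda:\R^k\to\R^N$ such that $\Lambda\circ\Phi_T$ has distortion at most $Cc^{3/2}\log2c$.
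\end{theorem}

The second assertion follows from the first. By Theorem~\ref{thm:max}, $\Psi\circ\Phi_T^{-1}$ is Lipschitz on the range of $\Phi_T$, and so it extends to $\R^k$. The proof of the first has three steps.
\begin{enumerate}
\item We measure how many separated templates fit around a point at a given scale. The resulting quantity is bounded and monotone in the scale.
\item Where this quantity is nearly constant over a range of scales, templates at the top scale resolve distances well inside the range, however long it is.
\item Each point then needs only $O(n\log^2 2n)$ scales, which we select by Lipschitz gates.
\end{enumerate}
Several ingredients have precedents. Colored nets are due to Assouad \cite{A}, and distances to far points serve as coordinates in \cite{LP,Z}. Counting scales by a monotone quantity is the principle of quantitative stratification \cite{CN}. Indexing coordinates by the levels of such a quantity is the idea of measured descent \cite{KLMN}, and Gaussian densities are used for tori in \cite{HR,ART}. The main new step is Lemma~\ref{lem:key}.

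\subsection{Geometric Preliminaries}

Geodesics are minimizing and have constant speed, and balls $B(x,R)$ are closed. A set is $r$-separated if its points are at mutual distance at least $r$. We use three known facts about $X$.

First, $X$ is proper and geodesic, and every geodesic $\gamma:[0,1]\to X$ and every point $y$ satisfy
\begin{equation}\label{eq:comp}
D(y,\gamma_\lambda)^2\ge(1-\lambda)D(y,\gamma_0)^2+\lambda D(y,\gamma_1)^2-\lambda(1-\lambda)D(\gamma_0,\gamma_1)^2 .
\end{equation}
Applying this twice gives
\begin{equation}\label{eq:contr}
D(\gamma_\lambda,\gamma'_\lambda)\ge\lambda D(\gamma_1,\gamma_1')\qquad\text{whenever }\gamma_0=\gamma_0' .
\end{equation}
Second, by the Bishop--Gromov inequality, an $r$-separated subset of a ball of radius $R$ has at most $(1+4R/r)^n$ points. For these two facts see \cite[Chapter 10]{BBI}.

Third, for every $\sigma>0$ there are probability measures $H_x$, $x\in X$, such that for every countable Borel partition $(A_z)$ of $X$,
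\begin{equation}\label{eq:heat}
\int D(x,\cdot)^2\,dH_x\le n\sigma^2,\qquad
\sum_z\Big(\sqrt{H_x(A_z)}-\sqrt{H_y(A_z)}\Big)^2\le\frac{D(x,y)^2}{2\sigma^2}.
\end{equation}
Indeed, $X$ with its Hausdorff measure is an $\mathrm{RCD}(0,n)$ space \cite{P,GKO}, and we take the heat kernel at time $\sigma^2/2$. The first bound is the space-time Wasserstein estimate of \cite{EKS} with one time equal to zero. The log-Harnack inequality \cite{AGS} bounds the relative entropy of $H_x$ with respect to $H_y$ by $D(x,y)^2/2\sigma^2$, and relative entropy dominates the sum in \eqref{eq:heat}. For a finite group, $H_x$ is the image of a Gaussian and both bounds are elementary.

\subsection{The Entropy of a Scale}

\begin{definition}[Scale Entropy]
The weight of $p$ at $(x,r)$ is $e^{-D(x,p)^2/r^2}$. Let $Z_S(x,r)$ be the total weight of a finite set $S$, and put
$$
Z(x,r)=\sup\{Z_S(x,r): S\text{ finite and $r$-separated}\},\qquad M(x,r)=\log Z(x,r).
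$$
\end{definition}

\begin{lemma}\label{lem:M}
We have $0\le M\le Cn\log2n$. The function $M(x,r)$ is nonincreasing in $r$ and $4\sqrt n/r$-Lipschitz in $x$. Every finite $r$-separated set $S$ satisfies
\begin{equation}\label{eq:tail}
Z_S(x,2r)\le9^nZ(x,r).
\end{equation}
\end{lemma}

\begin{proof}
The set $\{x\}$ gives $Z\ge1$, and the packing bound gives $Z\le\sum_{j\ge0}(4j+5)^ne^{-j^2}\le C(4n)^n$. If $s<r$, contract $S$ towards $x$ along geodesics by the factor $s/r$. By \eqref{eq:contr} the result is $s$-separated, and its weights at $(x,s)$ are those of $S$ at $(x,r)$. This proves monotonicity. Greedy coloring splits $S$ into at most $9^n$ sets that are $2r$-separated, and \eqref{eq:tail} follows by monotonicity.

Suppose $Z_S(x,r)\ge Z(x,r)/2$. Draw $p\in S$ with probability proportional to its weight, and let $v=D(x,p)/r$. By \eqref{eq:tail}, $\mathbb Ee^{3v^2/4}\le2\cdot9^n$, so $\mathbb Ev^2\le4n$. With $a=D(x,y)/r$, Jensen's inequality gives
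$$
\log\frac{Z_S(y,r)}{Z_S(x,r)}\ge-\mathbb E\big[(v+a)^2-v^2\big]\ge-4\sqrt n\,a-a^2 .
$$
Hence $M(x,r)-M(y,r)\le4\sqrt n\,a+a^2$. Subdividing a geodesic removes the term $a^2$.
\end{proof}

We now fix the constants
$$
\eps=e^{-202},\qquad\zeta=\frac\eps8,\qquad L=C_1n,\qquad\theta=\frac{\zeta}{32\sqrt L},\qquad\eta=\sqrt{\frac{\eps}{128L}} .
$$
Here $C_1\ge100$ is an absolute constant so large that $9^ne^{-3(\sqrt L-1)^2/4}\le\zeta/4$ for all $n\ge1$. By \eqref{eq:tail}, the points of an $r$-separated set outside $B(z,(\sqrt L-1)r)$ have total weight at most $\zeta Z(z,r)/4$ at $(z,r)$. So for all $z$ and $r$ there is an $r$-separated set $S_z$ with
\begin{equation}\label{eq:Sz}
S_z\subset B\big(z,(\sqrt L-1)r\big),\qquad Z_{S_z}(z,r)\ge e^{-\zeta}Z(z,r).
\end{equation}

The next lemma says that a nearly optimal set of templates must lean towards $y$. Otherwise, moving templates towards $y$ would produce a better set.

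\begin{lemma}\label{lem:key}
Let $0<\delta=D(x,y)\le r$ and $0<s\le\delta/(2L^2)$. Let $S\subset B(x,\sqrt L\,r)$ be $r$-separated, with $Z_S(x,r)\ge(1-\eps)Z(x,s)$. Then the points $p\in S$ with
$$
D(x,p)-D(y,p)\ge\frac{\delta}{2\sqrt L}
$$
carry at least a fraction $\eps$ of the weight $Z_S(x,r)$.
\end{lemma}

\begin{proof}
Rescale the metric so that $\delta=1$. For $p\in S$ fix a geodesic $(p_u)_{0\le u\le r}$ from $x$ to $p$. Its speed is $v=D(x,p)/r\le\sqrt L$, and the weight of $p$ at $(x,r)$ is $e^{-v^2}$. Put
$$
b_p(u)=\tfrac12\big(1+u^2v^2-D(y,p_u)^2\big).
$$
This function is convex by \eqref{eq:comp}. Also $b_p(0)=0$, and $b_p(u)\ge-uv$ by the triangle inequality.

\emph{Moving towards $y$.} Let $0<u<w\le r$ with $u\le1/L$, and let $\tau>0$. Put
$$
\beta=\frac{b_p(w)-b_p(u)}{w-u},\qquad\hat u=\frac u{1+\tau u},\qquad\kappa=\tau\hat u,
$$
so that $\hat u=(1-\kappa)u$. Let $\hat p$ lie a fraction $\kappa$ of the way along a geodesic from $p_u$ to $y$. By \eqref{eq:contr}, used first at $x$ and then at $y$, the points $\hat p$ are $\hat u$-separated. We claim that
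\begin{equation}\label{eq:shift}
D(x,\hat p)^2/\hat u^2\le v^2+2\tau(1+\tau u)\beta+2\tau^2 .
\end{equation}
Write $\Delta=D(y,p_u)\le1+uv\le1.1$. Then $D(y,p_w)^2=\Delta^2+(w^2-u^2)v^2-2(w-u)\beta$. Inequality \eqref{eq:comp} on the geodesic from $p_u$ to $y$ gives
$$
D(p_w,\hat p)^2\ge\kappa^2\Delta^2+(w-u)\big[(w-u+2\kappa u)v^2-2\kappa\beta\big].
$$
On the geodesic from $x$ to $p_w$ it gives
$$
\kappa^2\Delta^2=D(\hat p,p_u)^2\ge\frac{w-u}wD(\hat p,x)^2+\frac uwD(\hat p,p_w)^2-u(w-u)v^2 .
$$
Together these yield $D(x,\hat p)^2\le(1-2\kappa)u^2v^2+2\kappa u\beta+\kappa^2\Delta^2$, which implies \eqref{eq:shift}.

\emph{Three classes of templates.} Let $u_1=1/L$ and $u_0=1/L^2$. Split $S$ into
$$
S_1=\{p: b_p(r)>r\},\qquad S_2=\{p\notin S_1: b_p(u_1)<-3u_1\},\qquad S_3=S\setminus(S_1\cup S_2).
$$
Let $Z_1,Z_2,Z_3$ be their weights at $(x,r)$, and let $Z_*=Z(x,s)\ge Z_S(x,r)$. For $p\in S_1$ we have $D(x,p)^2-D(y,p)^2=2b_p(r)-1>r$, and so $D(x,p)-D(y,p)\ge1/(2\sqrt L)$. It suffices to prove that $Z_1\ge\eps Z_*$.

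For $p\in S_2$ take $(u,w,\tau)=(u_0,u_1,1)$. Since $b_p(u_0)\ge-u_1$, we have $\beta\le-2$, and the right side of \eqref{eq:shift} is at most $v^2-2$. As $\hat u\ge s$,
\begin{equation}\label{eq:Z2}
e^2Z_2\le Z(x,\hat u)\le Z_* .
\end{equation}

For $p\in S_3$ take $(u,w,\tau)=(u_1,r,8)$, and recall that $u\le1/100$ and $r\ge1$. Now $\beta\le(r+3u)/(r-u)\le2$, so the right side of \eqref{eq:shift} is at most $v^2+200$. Moreover $\Delta^2\le1+7u$, so
$$
D(y,\hat p)\le\frac{1+4u}{1+8u}\le1-3u .
$$
For $q\in S_2\cup S_3$, convexity gives $b_q(\hat u)\le\hat u\le u$, and hence $D(y,q_{\hat u})\ge1-2u$. Therefore the points $\hat p$, $p\in S_3$, together with the points $q_{\hat u}$, $q\in S_2\cup S_3$, form a $\hat u$-separated set. Again $\hat u\ge s$, so
\begin{equation}\label{eq:Z3}
Z_2+Z_3+e^{-200}Z_3\le Z_* .
\end{equation}

If $Z_1<\eps Z_*$, then $Z_2+Z_3\ge(1-2\eps)Z_*$, and \eqref{eq:Z2} gives $Z_3\ge Z_*/2$. Then \eqref{eq:Z3} gives $e^{-200}\le4\eps$, which is false.
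\end{proof}

\subsection{Representation at One Scale}

We next combine the local sets of templates into one map for each scale. Write $\bar r=\theta r$.

\begin{lemma}\label{lem:F}
There is $N_0\le(2n)^{Cn}$ such that for every $r>0$ there is a map $F_r:X\to\R^{N_0}$ with the following properties, where $\delta=D(x,y)$.
\begin{enumerate}
\item[(a)] $F_r$ is $C\sqrt n$-Lipschitz, and $\bar r/2\le\nor{F_r(x)}\le2\bar r$ for all $x$.
\item[(b)] If $2\bar r\le\delta\le4\bar r$, then $F_r(x)$ and $F_r(y)$ are orthogonal.
\item[(c)] Suppose that $\delta\le\bar r$, and that $M(x',s)-M(x',r)\le6\zeta$ for some $x'\in B(x,\eta\delta)$ and some $0<s\le\delta/(4L^2)$. Then $\nor{F_r(x)-F_r(y)}\ge\eta\delta/14$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z$ range over a maximal $\bar r/8$-separated set, and partition $X$ into Borel sets $A_z\subset B(z,\bar r/8)$. Use \eqref{eq:heat} with $\sigma^2=\bar r^2/(128n)$, and put
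$$
\psi_z(x)=\big(1-D(x,z)/\bar r\big)_+\sqrt{H_x(A_z)} .
$$
By Markov's inequality $H_x(B(x,\bar r/8))\ge1/2$, and the cells meeting this ball have $D(x,z)\le\bar r/4$. So the vector $\psi=(\psi_z)_z$ satisfies $1/2\le\nor{\psi(x)}\le1$. By \eqref{eq:heat} it is $9\sqrt n/\bar r$-Lipschitz.

Take $S_z$ as in \eqref{eq:Sz}, and let $\pi_z$ be the probability on $S_z$ proportional to the weights at $(z,r)$. The map
$$
f_z(x)=\Big(\sqrt{\pi_z(p)}\,\big(D(x,p)-D(z,p)\big)\Big)_{p\in S_z}
$$
is $1$-Lipschitz and vanishes at $z$. Padding with zeros, we give all the $f_z$ a common range of dimension at most $(1+4\sqrt L)^n$. Color the points $z$ with $193^n$ colors, so that distinct points within distance $6\bar r$ get different colors. Let $e_z$ be the standard basis vector indexed by the color of $z$, and define
$$
F_r(x)=\sum_z\psi_z(x)\,e_z\otimes(\bar r,f_z(x)).
$$
When $\delta\le4\bar r$, the points $z$ contributing at $x$ or at $y$ all have different colors. This gives the norm bounds in (a), and it gives (b), since in that case no $z$ contributes at both points. Still for $\delta\le4\bar r$, write $F_r(x)-F_r(y)=V_1+V_2$, where
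$$
V_1=\sum_z\psi_z(x)\,e_z\otimes\big(0,f_z(x)-f_z(y)\big),\qquad
V_2=\sum_z\big(\psi_z(x)-\psi_z(y)\big)\,e_z\otimes(\bar r,f_z(y)).
$$
Here $\nor{V_1}\le\delta$. Every contributing $z$ has $\nor{f_z(y)}\le5\bar r$, so $\nor{V_2}\le6\bar r\nor{\psi(x)-\psi(y)}$. This proves the Lipschitz bound for $\delta\le4\bar r$, and the norm bound covers larger $\delta$. The first coordinates show that $\nor{F_r(x)-F_r(y)}\ge\bar r\nor{\psi(x)-\psi(y)}$. Consequently
\begin{equation}\label{eq:V1}
7\nor{F_r(x)-F_r(y)}\ge\nor{V_1}\ge\tfrac12\min_{z:\,\psi_z(x)\ne0}\nor{f_z(x)-f_z(y)} .
\end{equation}

For (c), let $\psi_z(x)\ne0$. Then $D(x',z)\le2\bar r$, so $S_z\subset B(x',\sqrt L\,r)$. The weights of a point of $S_z$ at $(x',r)$ and at $(z,r)$ differ by a factor at most $e^{4\theta\sqrt L}=e^{\zeta/8}$. By Lemma~\ref{lem:M}, $|M(x',r)-M(z,r)|\le\zeta/4$. Thus
$$
\log Z_{S_z}(x',r)\ge M(x',r)-2\zeta\ge M(x',s)-\eps .
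$$
Since $\delta/2\le D(x',y)\le r$, Lemma~\ref{lem:key} applies to $x'$, $y$ and $S_z$. The points it provides have $\pi_z$-mass at least $\eps/2$, so
$$
\nor{f_z(x')-f_z(y)}\ge\sqrt{\frac\eps2}\,\frac{\delta}{4\sqrt L}=2\eta\delta .
$$
Hence $\nor{f_z(x)-f_z(y)}\ge\eta\delta$, and \eqref{eq:V1} concludes the proof.
\end{proof}

\subsection{Selection of Scales}

\begin{proof}[Proof of Theorem~\ref{thm:alex}]
Fix $R>0$. We construct a map with the required bounds, except that the lower bound is proved only for $D(x,y)\le\theta R/8$. The constants and the target dimension will not depend on $R$. Subtracting the value at a base point and letting $R\to\infty$, the Arzel\`a--Ascoli theorem then gives $\Psi$.

Call $\ell\in\zeta\mathbb Z$ a level if $-2\zeta\le\ell\le\sup M+2\zeta$. There are at most $Cn\log2n$ levels. For each one define
$$
r_\ell(x)=\sup_{0<s\le R}\ s\,\min\big\{1,(M(x,s)-\ell)_+/\zeta\big\}.
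$$
By Lemma~\ref{lem:M} this function is Lipschitz with constant $4\sqrt n/\zeta\le1/(8\theta)$, and for $0<s\le R$,
\begin{equation}\label{eq:rl}
M(x,s)\ge\ell+\zeta\ \Rightarrow\ r_\ell(x)\ge s,\qquad\qquad r_\ell(x)>s\ \Rightarrow\ M(x,s)>\ell .
\end{equation}
Let $K$ be the power of two in $[4L^2/\theta,8L^2/\theta)$. Define sets and gates by
$$
U_{\ell,r}=\{x: r/K<r_\ell(x)<Kr\},\qquad
a_{\ell,r}(x)=\min\Big\{1,\frac{D(x,X\setminus U_{\ell,r})}{\eta\bar r}\Big\},
$$
with $D(x,\emptyset)=\infty$. For each level $\ell$ and each integer $0\le i<2\log_2K$, put
$$
\Psi_{\ell,i}(x)=\sum_{r\in\{2^iK^{2j}\,:\,j\in\mathbb Z\}}a_{\ell,r}(x)F_r(x).
$$
Our map is the direct sum of these at most $Cn\log^22n$ components, so its target has dimension at most $(2n)^{Cn}$. For each $\ell$, every $r\in2^{\mathbb Z}$ occurs in exactly one component.

\emph{Upper bound.} Each term $a_{\ell,r}F_r$ is Lipschitz with constant $C\sqrt n+2/\eta\le C\sqrt n$. Within a component the sets $U_{\ell,r}$ are disjoint, so at most one term is nonzero at each point. Each component is therefore $C\sqrt n$-Lipschitz, and the direct sum is $Cn\log2n$-Lipschitz.

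\emph{Lower bound.} Let $0<\delta=D(x,y)\le\theta R/8$. Choose $r\in2^{\mathbb Z}$ with $2\bar r\le\delta<4\bar r$, so that $16r\le R$. Let $m=M(x,16r)$, and let $\ell$ be the level in $[m+\zeta,m+2\zeta)$. Every $x'\in B(x,\eta\bar r)$ has $M(x',16r)\le m+\zeta\le\ell$, and so $r_\ell(x')\le16r$ by \eqref{eq:rl}. There are two cases.

Suppose first that $r_\ell>r/K$ throughout $B(x,\eta\bar r)$. Then $a_{\ell,r}(x)=1$, so the component of level $\ell$ containing $r$ equals $F_r(x)$ at $x$. Since $r_\ell(y)\le17r<Kr$, no larger scale contributes to this component at $y$. Its value at $y$ is thus either a multiple of $F_r(y)$ or a vector of norm at most $2\bar r/K^2$. By Lemma~\ref{lem:F}(a),(b), the two values differ by at least $\bar r/4\ge\delta/16$.

Otherwise $r_\ell(x')\le r/K$ for some $x'\in B(x,\eta\bar r)\subset B(x,\eta\delta)$. Put $s=2r/K\le\delta/(4L^2)$. By \eqref{eq:rl},
$$
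M(x',s)<\ell+\zeta<m+3\zeta .
$$
The level $\ell'=\ell-3\zeta$ lies in $[m-2\zeta,m-\zeta)$, so $r_{\ell'}(x)\ge16r$. Choose $r'\in2^{\mathbb Z}$ with $r'<r_{\ell'}(x)\le2r'$. Then $r'\ge8r$, so $\delta\le\theta r'$. By Lemma~\ref{lem:M} and \eqref{eq:rl},
$$
M(x',r')\ge M(x,r')-\zeta>\ell'-\zeta\ge m-3\zeta .
$$
Lemma~\ref{lem:F}(c) now gives $\nor{F_{r'}(x)-F_{r'}(y)}\ge\eta\delta/14$. On $B(x,4\theta r')$ the function $r_{\ell'}$ stays within $r'/2$ of $r_{\ell'}(x)$, so this ball lies in $U_{\ell',r'}$. Hence $a_{\ell',r'}(x)=a_{\ell',r'}(y)=1$, and one component equals $F_{r'}$ at both points.

In both cases the images of $x$ and $y$ are at distance at least $\delta/(C\sqrt n)$. The distortion is thus at most $Cn^{3/2}\log2n$.
\end{proof}

\begin{remark}[Polynomial Growth is Necessary]\label{rem:lower}
There are lattices $\Gamma\subset\R^n$ such that every embedding of $\R^n/\Gamma$ in a Hilbert space has distortion at least $\sqrt n/C$ \cite{KN,HR}. After a small linear perturbation, $\Gamma\supset q\mathbb Z^n$ for some positive integer $q$. The finite Abelian group $\G=\Gamma/q\mathbb Z^n$ acts on $\mathbb C^n$ by diagonal phases. The equivariant map $a\mapsto(e^{2\pi ia_j/q})_j$ embeds $\R^n/\Gamma$ in $\mathbb C^n/\G$ with distortion at most $\pi/2$. So no bound valid for all groups can grow more slowly than $\sqrt c$.
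\end{remark}

\section{Discussion}\label{sec:end}

For every compact group, $2c$ pooled measurements preserve all distances between orbits up to a constant factor, and a second layer makes this factor polynomial in $c$. Three questions remain.
\begin{itemize}
\item \emph{The exponent.} Theorem~\ref{thm:alex} and Remark~\ref{rem:lower} place the worst-case exponent between $1/2$ and $3/2$. We do not know its value.
\item \emph{Computation.} Our second layer is very wide, its absolute constants are large, and we give no efficient way to learn it.
\item \emph{The first layer.} Theorem~\ref{thm:max} gives no explicit lower Lipschitz constant. It would be useful to have one for random templates and specific infinite groups.
\end{itemize}

\appendix
\section{Three Counterexamples}

\subsection{The Number of Templates}

\emph{For every $c\ge3$ there are a finite Abelian group with orbit space of dimension $c$ and a nonempty open set of $(2c-1)$-tuples $T$ for which $\Phi_T$ is not selective.}

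Let $d=c$, and let $\G$ consist of the sign changes of an even number of coordinates. Let $R_j$ change the sign of coordinate $j$, let $\one=(1,\dots,1)$, and let $\lambda=1+1/d$. Writing $t(i)$ for the coordinates of $t$, put
$$
O_j=\{t: t(i)>-t(j)>0\text{ for all }i\ne j\}.
$$
For $t\in O_j$, the unique maximizer of $\scal{\cdot}t$ is $\one$ among the even sign vectors, and $R_j\one$ among the odd ones. So for $(a,b,t')$ near $(\lambda\one,\one,t)$,
$$
h(a,t')-h(R_1b,t')=\scal{a-R_jb}{t'} .
$$
The hyperplane $E_j=(\lambda\one-R_j\one)^\perp$ meets the open set $O_j$, because $(\lambda-1)(d-1)<\lambda+1$.

Consider the linear forms $(a,b)\mapsto\scal{a-R_jb}t$, for all $j$ and all $t\in E_j\cap O_j$. If they all vanish at $(a,b)$, then $a-R_jb=s_j(\lambda\one-R_j\one)$ for some scalars $s_j$. Thus $a(i)-b(i)=s_j(\lambda-1)$ whenever $i\ne j$. As $d\ge3$, the $s_j$ are all equal, and $(a,b)$ is a multiple of $(\lambda\one,\one)$. We can therefore choose $2d-1$ of these templates whose forms are independent. After any small perturbation of the templates, the forms still have a common zero $(a,b)$ near $(\lambda\one,\one)$. Then $\Phi_T(a)=\Phi_T(R_1b)$, although $\nor a\ne\nor{R_1b}$.

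\subsection{Selectivity without Stability}

\emph{A selective $\Phi_T$ need not be stable.}

Let $O(2)$ act diagonally on pairs $(x_1,x_2)$ of vectors in the plane. The templates $(e_1,0)$, $(0,e_1)$, $(e_1,e_1)$ give the responses $\nor{x_1}$, $\nor{x_2}$, $\nor{x_1+x_2}$. These determine the Gram matrix, and hence the orbit. The responses to $(e_1,e_1+ae_2)$ and to $(e_1,e_1)$ differ by $O(a^2)$. Their orbits are at distance at least $|a|/\sqrt2$, because $\nor{x_2-x_1}$ is invariant and $\sqrt2$-Lipschitz.

Instability of this kind is known in matrix phase retrieval \cite{BD}. We only observe that it occurs for max pooling, which answers \cite[Problem 32(b)]{Q} in the negative.

\subsection{Finite Wasserstein Exponents}

\emph{There is an action of the circle such that, for every $1\le p<\infty$ and every probability measure $\nu$ on unit templates, $\int W_p(\rho_x^t,\rho_y^t)\,d\nu(t)$ is not bounded below by a positive multiple of $D(x,y)$.}

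Let the circle act on $\mathbb C^2$ by $(z_1,z_2)\mapsto(e^{i\phi}z_1,e^{2i\phi}z_2)$. Put $x_a=(a,1)$ and $y_a=(ia,1)$, for real $|a|\le1$. Then
$$
2a^2\ge D(x_a,y_a)^2=\min_\phi\big[2a^2(1-\sin\phi)+4\sin^2\phi\big]\ge a^2 .
$$
If the second coordinate of $t$ vanishes, the two laws coincide. Otherwise the response of $x_0=y_0$ is a nonconstant sinusoid in $\phi$, and its quantile at any level in $(0,1)$ is a regular value. By the implicit function theorem, the quantiles of $\rho^t_{x_a}$ and $\rho^t_{y_a}$ at that level are $C^1$ in $a$ near $0$. They are even in $a$, since $\phi=\pi$ changes $a$ into $-a$. Their difference is therefore $o(a)$. By \eqref{eq:upper} it is also at most $\sqrt2|a|$, so dominated convergence gives $\int W_p(\rho_{x_a}^t,\rho_{y_a}^t)\,d\nu(t)=o(a)$.

\end{document}
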